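# Frozen Gradients: A Pathwise Convergence Proof for FedFM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs in federated learning (FL) spend most of their length on client drift, which they control through a recursion for its second moment. We give a proof of the convergence theorem for FedFM, the anchor-based feature matching method of Ye et al., that needs no such recursion. Each client is compared with a trajectory whose gradient is frozen at the start of the round but which receives the same noise. The triangle inequality then bounds the drift on every sample path, and expectations are needed only for sums of orthogonal vectors. The proof covers the whole learning rate range of the original theorem and improves its constants from $(4,4,3,6)$ to $(3,3,3,2)$. We also compute the smoothness constant in the theorem for bounded features, and show that it may not exist for unbounded ones.

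## I. Introduction

In federated learning, clients run several steps of stochastic gradient descent (SGD) on their own data, and a server averages the resulting models [1]. FedFM [2] adds a penalty that pulls the feature of each sample toward a shared anchor for its category. The anchors are recomputed in every round. The main theorem of Ye et al. [2, Theorem 1] bounds the expected squared gradient norm of the resulting nonconvex objective.

The changing anchors are easy to handle, because updating them cannot increase the objective, as Ye et al. observed. The difficulty is *client drift*: local gradients are evaluated away from the global model. The usual treatment squares the displacement of a client, takes its expectation, and separates noise, gradient and drift by Young's and Cauchy–Schwarz inequalities. The resulting recursion must then be solved.

In this paper, we remove the drift *before* squaring or taking expectations. What remains is a fixed vector plus a sum of noise terms, whose second moment is given by the Pythagorean theorem.

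We make three contributions:

1. We give a self-contained proof of the FedFM theorem in which the drift estimate is one deterministic inequality, averaged over clients and steps.
2. We obtain a slightly stronger statement, with a weaker learning rate condition and three smaller constants.
3. We give an explicit value for the smoothness constant $L$ of the theorem, and correct the claim in [2, Lemma 1] that such a constant always exists.

Section II discusses earlier proofs. Section III recalls FedFM and motivates the argument. Section IV introduces the decomposition on which it rests. Section V states the results, and Section VI discusses their scope. The proofs are in the Appendix.

## II. Related Work

Two lines of work are relevant: drift bounds for federated averaging, and within-epoch bounds for shuffling methods.

### A. Mean-Square Drift Bounds

Karimireddy et al. [3] and Reddi et al. [4] derive a one-step recursion for the mean-square displacement, using Young's inequality with a parameter tuned to the number of local steps. They then sum a geometric series. Wang et al. [5] split off the noise, apply Cauchy–Schwarz to the gradient sum, split each gradient again, and solve the summed inequality. Their estimate is reused in [6]. Recent analyses also pass through a mean-square drift lemma; see [7, Lemma D.10] and [8, Lemma 6].

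The assumptions and the four-term bound of [2] have the same form as those of [5]. The proof in [2] is deferred to an appendix that is not part of the version we used, so we compare with the arguments above. Our descent step and final summation are the standard ones, as in [5]. The simplification is in the drift estimate.

### B. Frozen Gradients

Comparing with gradients taken at the start of an epoch is a known device for shuffling methods. Mishchenko et al. [9] use it in mean square, as does [10], whose equation (31) is the analogue of our identity (5). Li and Lyu [11] apply it to FL and split the squared displacement into four parts. Lu et al. [12] avoid squares by bounding the largest displacement in an epoch with the triangle inequality, and [13] uses a bound of this kind for FL with permuted clients.

We borrow both ideas, freezing the gradient and working with unsquared norms. What we add is to keep the SGD noise inside the frozen trajectory and to bound the *average* gradient error. A maximum over steps would call for a maximal inequality for the noise. The average needs only orthogonality, and it loses little enough to recover the constants of [2]. Table I compares the arguments.

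**Table I.** Ingredients of the drift estimate for local SGD with bounded-variance noise.

| Argument | Holds | Inequalities used to split squares | Closing step |
|---|---|---|---|
| Unrolling [3], [4] | in expectation | tuned Young, then a further split | geometric series |
| Summation [5] | in expectation | Young twice, Cauchy–Schwarz | bound a double sum, rearrange |
| Frozen and squared [11] | in expectation | four-way split, Cauchy–Schwarz | bound a double sum, rearrange |
| Lemma 2 | on every sample path | none | $x\le a+x/2$ gives $x\le 2a$ |

## III. Preliminaries

This section describes FedFM and the two observations behind the proof.

### A. Notations

There are $K$ clients, with weights $p_k\ge0$ that sum to one. Client $k$ holds a finite set $\mathcal B_k$ of labeled samples $(x,c)$ and has task loss $F_k$. Let $f(w,x)$ be the feature of $x$ under the model $w$, and let $\mathcal A=\{a_c\}$ contain one anchor per category. For $\lambda\ge0$, define

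$$
Q_k(w;\mathcal A)=\frac1{|\mathcal B_k|}\sum_{(x,c)\in\mathcal B_k}\|f(w,x)-a_c\|^2,\qquad
\Phi_k=F_k+\lambda Q_k,\qquad
\Phi=\sum_{k=1}^Kp_k\Phi_k .
$$

Gradients are taken with respect to $w$. Starting from a fixed $w^{(0)}$, round $t$ of FedFM first chooses

$$
\mathcal A^{(t)}\in\arg\min_{\mathcal A}\Phi(w^{(t)};\mathcal A). \tag{1}
$$

A weighted sum of squared distances is minimized at the weighted mean. Hence (1) is solved by averaging the features of each category, with weight $p_k/|\mathcal B_k|$ on each sample of client $k$. For the weights $p_k\propto|\mathcal B_k|$ of [2], this is the plain category mean that the FedFM server computes.

Each client then sets $w_k^{(t,0)}=w^{(t)}$ and takes $\tau$ steps with learning rate $\eta>0$, after which the server averages:

$$
w_k^{(t,r+1)}=w_k^{(t,r)}-\eta\,g_k^{(t,r)},\qquad
w^{(t+1)}=\sum_{k=1}^Kp_k\,w_k^{(t,\tau)} . \tag{2}
$$

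Here $g_k^{(t,r)}$ is a stochastic gradient of $\Phi_k(\cdot\,;\mathcal A^{(t)})$ at $w_k^{(t,r)}$, computed from a fresh independent sample. We write $\Phi^{(t)}=\Phi(w^{(t)};\mathcal A^{(t)})$, and $\mathbb E_t$ for expectation given everything before round $t$.

### B. Motivation

**The anchors can be held fixed.** Applying (1) in round $t+1$ gives

$$
\Phi^{(t+1)}\le\Phi(w^{(t+1)};\mathcal A^{(t)}), \tag{3}
$$

which is the content of [2, Lemma 2]. It is therefore enough to study one round with a fixed objective.

**A frozen trajectory needs no recursion.** If the true gradient of a client stayed constant during a round, its displacement would be a fixed vector plus a sum of orthogonal noise terms. Its second moment could be read off directly. We therefore bound the drift by this frozen displacement.

## IV. Methodology

This section rewrites one round in terms of frozen trajectories. We fix $t$, drop it from the notation, and put $w=w^{(t)}$, $\phi_k=\Phi_k(\cdot\,;\mathcal A^{(t)})$ and $\phi=\sum_kp_k\phi_k$.

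### A. Gradient Decomposition

Split each stochastic gradient into a frozen gradient, a noise term and a drift error:

$$
g_k^r=\underbrace{\nabla\phi_k(w)}_{h_k}
+\underbrace{g_k^r-\nabla\phi_k(w_k^r)}_{n_k^r}
+\underbrace{\nabla\phi_k(w_k^r)-\nabla\phi_k(w)}_{e_k^r}. \tag{4}
$$

Summing the first $r$ local steps gives

$$
w-w_k^r=\eta\Big(y_k^r+\sum_{s<r}e_k^s\Big),\qquad\text{where}\quad y_k^r=r\,h_k+\sum_{s<r}n_k^s . \tag{5}
$$

The frozen trajectory of client $k$ is $w-\eta y_k^r$.

### B. One Round as a Single Step

For scalars or vectors $z_k^r$, write

$$
\operatorname{Av}z=\frac1\tau\sum_{r=0}^{\tau-1}\sum_{k=1}^Kp_k\,z_k^r .
$$

Let $\gamma=\eta\tau$, $h=\nabla\phi(w)$, $\bar n=\operatorname{Av}n$ and $\bar e=\operatorname{Av}e$. By (2) and (4),

$$
w^{(t+1)}=w-\gamma\,(h+\bar e+\bar n). \tag{6}
$$

A round is thus one gradient step of size $\gamma$, perturbed by the noise $\bar n$ and the drift error $\bar e$.

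## V. Convergence Analysis

This section lists the four assumptions of [2], followed by two lemmas, the theorem and its corollary.

**Assumption 1** (Smoothness). *Each $\nabla F_k$ is $L_F$-Lipschitz. For every sample $x$, the map $f(\cdot,x)$ is $G$-Lipschitz and its Jacobian is $H$-Lipschitz in operator norm.*

**Assumption 2** (Lower Bound). *For all $k$, $w$ and $\mathcal A$, we have $\Phi_k(w;\mathcal A)\ge\Phi_{\inf}$.*

**Assumption 3** (Gradient Noise). *Given all previously drawn samples, each noise term $n_k^r$ has mean zero and second moment at most $\sigma^2$.*

**Assumption 4** (Bounded Dissimilarity). *There are $\beta^2\ge1$ and $\kappa^2\ge0$ with $\sum_kp_k\|\nabla\Phi_k(w;\mathcal A)\|^2\le\beta^2\|\nabla\Phi(w;\mathcal A)\|^2+\kappa^2$ for all $w$ and $\mathcal A$.*

The theorem of [2] is stated in terms of a number $L$, defined there as a common Lipschitz constant of the gradients $\nabla\Phi_k(\cdot\,;\mathcal A)$. We use only the following consequence of that definition:

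$$
\|\nabla\Phi_k(v;\mathcal A^{(t)})-\nabla\Phi_k(w^{(t)};\mathcal A^{(t)})\|\le L\,\|v-w^{(t)}\|\quad\text{for all }k,t,v. \tag{7}
$$

The first lemma supplies a value of $L$ and has no other role.

**Lemma 1:** *Under Assumption 1, if $Q_k(w^{(t)};\mathcal A^{(t)})\le\rho^2$ for all $k$ and $t$, then (7) holds with $L=L_F+2\lambda(G^2+H\rho)$. If all features have norm at most $R$, one can take $\rho=2R$.*

The implementation in [2] normalizes its features, so $R=1$ there. Section VI shows that the bound on $Q_k$ cannot simply be dropped.

The second lemma replaces the usual drift recursion. It uses no property of the noise.

**Lemma 2:** *If (7) holds and $\eta L\tau\le\frac12$, then on every sample path*

$$
\|\bar e\|\le2\eta L\operatorname{Av}\|y\| .
$$

Inserting this into the descent inequality for the step (6) gives the main result.

**Theorem 1 (Stationarity bound for FedFM).** *Let Assumptions 2–4 hold, and let $L$ be the smoothness constant of [2], or any other constant satisfying (7). If*

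$$
\eta L\tau\le\tfrac12\qquad\text{and}\qquad4\tau(\tau-1)\eta^2L^2\beta^2\le1, \tag{8}
$$

*then for every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(w^{(t)};\mathcal A^{(t)})\|^2
\le{}&\frac{3\,[\Phi^{(0)}-\Phi_{\inf}]}{\tau\eta T}+3\eta L\sigma^2\sum_{k=1}^Kp_k^2\\
&+3(\tau-1)\eta^2L^2\sigma^2+2\tau(\tau-1)\eta^2L^2\kappa^2 .
\end{aligned} \tag{9}
$$

This contains [2, Theorem 1]. That theorem assumes

$$
\eta L\le\min\Big\{\frac1{2\tau},\ \frac1{\sqrt{2\tau(\tau-1)(2\beta^2+1)}}\Big\},
$$

which implies (8) because $4\beta^2\le2(2\beta^2+1)$. It bounds the minimum over $t$, which is at most the average in (9). Its right-hand side has the same four nonnegative terms, with coefficients $(4,4,3,6)$ in place of $(3,3,3,2)$.

Substituting $\eta=1/\sqrt{\tau T}$ into (8) and (9) gives the rate.

**Corollary 1 (Convergence rate).** *In the setting of Theorem 1, let $\eta=1/\sqrt{\tau T}$ and $T\ge4L^2\max\{\tau,(\tau-1)\beta^2\}$. Then*

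$$
\min_{t<T}\mathbb E\|\nabla\Phi(w^{(t)};\mathcal A^{(t)})\|^2
\le\frac{3[\Phi^{(0)}-\Phi_{\inf}]+3L\sigma^2\sum_kp_k^2}{\sqrt{\tau T}}
+\frac{3(\tau-1)L^2\sigma^2}{\tau T}+\frac{2(\tau-1)L^2\kappa^2}{T}.
$$

## VI. Further Discussions

### A. Existence of the Smoothness Constant

Lemma 1 of [2] asserts that $L$ exists under Assumption 1 alone. This can fail for unbounded features.

Take one client and one category, with two samples $x=\pm1$. Let $F_1=0$ and $\lambda=\tau=1$, and use exact gradients. For $w=(u,v)\in\mathbb R^2$, put

$$
f(w,x)=x\,\psi(w),\qquad\psi(u,v)=v-\sin v+\cos u .
$$

Assumptions 1–4 hold with $\Phi_{\inf}=\sigma=\kappa=0$ and $\beta=1$. The anchor is always $0$, so $\Phi=\psi^2$ and $\nabla\Phi=2\psi\cdot(-\sin u,\,1-\cos v)$.

For a positive integer $m$, start at $(\pi/2,\,2\pi m)$ with $\eta=1/(4m)$. The iterates alternate between this point and $(3\pi/2,\,2\pi m)$, and the gradient norm is always $4\pi m$. For any proposed $L$, this learning rate is admissible once $m\ge L/2$, yet the bound of [2] tends to zero as $T\to\infty$. So no finite $L$ makes that bound valid for all initial points.

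The theorem of [2] must therefore be read as a statement about problems for which its constant $L$ exists. Theorem 1 covers all such problems, whether or not their features are bounded.

### B. Scope

Like the original theorem, Theorem 1 concerns the $\ell_2$ matching loss with full participation. It does not cover the contrastive-guiding loss or FedFM-Lite of [2], whose anchors need not satisfy (1).

## VII. Conclusion

The convergence theorem for FedFM follows from a pathwise triangle inequality, the standard descent inequality and the orthogonality of gradient noise. Removing the drift before taking second moments eliminates the usual recursion and gives a slightly stronger bound.

## Appendix

### A. Proof of Lemma 1

Let $w=w^{(t)}$. Fix a sample $(x,c)$, put $a=a_c^{(t)}$, and write $f_v$ and $J_v$ for its feature and Jacobian at $v$. The gradient of $\|f_v-a\|^2$ is $2J_v^\top(f_v-a)$, and

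$$
J_v^\top(f_v-a)-J_w^\top(f_w-a)=J_v^\top(f_v-f_w)+(J_v-J_w)^\top(f_w-a).
$$

The right-hand side has norm at most $(G^2+H\|f_w-a\|)\,\|v-w\|$. The mean of $\|f_w-a\|$ over $\mathcal B_k$ is at most $Q_k(w;\mathcal A^{(t)})^{1/2}\le\rho$. Averaging over $\mathcal B_k$, multiplying by $2\lambda$ and adding the contribution of $F_k$ gives (7). If features have norm at most $R$, so do their means, and then $\|f_w-a\|\le2R$. ∎

### B. Proof of Lemma 2

By (7), (5) and $\eta L\le1/(2\tau)$, for every $k$ and every $r<\tau$,

$$
\|e_k^r\|\le L\|w_k^r-w\|\le\eta L\|y_k^r\|+\frac1{2\tau}\sum_{s<\tau}\|e_k^s\| .
$$

Averaging gives $\operatorname{Av}\|e\|\le\eta L\operatorname{Av}\|y\|+\frac12\operatorname{Av}\|e\|$. Hence $\|\bar e\|\le\operatorname{Av}\|e\|\le2\eta L\operatorname{Av}\|y\|$. ∎

### C. Proof of Theorem 1

*Step 1: Descent.* Averaging (7) over $k$ and integrating along the segment from $w$ to $v$ gives $\phi(v)\le\phi(w)+\langle h,v-w\rangle+\frac L2\|v-w\|^2$. Take $v=w^{(t+1)}$. By (3), (6) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

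$$
\begin{aligned}
\Phi^{(t+1)}-\Phi^{(t)}
&\le-\gamma\langle h,\,h+\bar e+\bar n\rangle+L\gamma^2\|h+\bar e\|^2+L\gamma^2\|\bar n\|^2\\
&\le\frac\gamma2\big(\|\bar e\|^2-\|h\|^2\big)-\gamma\langle h,\bar n\rangle+L\gamma^2\|\bar n\|^2 .
\end{aligned} \tag{10}
$$

The second line uses $L\gamma^2\le\gamma/2$ on the middle term and expands the square.

*Step 2: Expectation.* Under $\mathbb E_t$, the vectors $h_k$ are constant. The noise terms are centered and pairwise orthogonal, since the later of any two has mean zero given the earlier. Therefore

$$
\mathbb E_t\,\bar n=0,\qquad
\mathbb E_t\|\bar n\|^2\le\frac{\sigma^2}\tau\sum_kp_k^2,\qquad
\mathbb E_t\|y_k^r\|^2\le r^2\|h_k\|^2+r\sigma^2 . \tag{11}
$$

Over $0\le r<\tau$, the mean of $r$ is $(\tau-1)/2$, and the mean of $r^2$ is $(\tau-1)(2\tau-1)/6\le\tau(\tau-1)/3$. Lemma 2, Jensen's inequality and Assumption 4 now give

$$
\mathbb E_t\|\bar e\|^2\le4\eta^2L^2\operatorname{Av}\mathbb E_t\|y\|^2
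\le\tfrac43\tau(\tau-1)\eta^2L^2\big(\beta^2\|h\|^2+\kappa^2\big)+2(\tau-1)\eta^2L^2\sigma^2 . \tag{12}
$$

By (8), the coefficient of $\|h\|^2$ in (12) is at most $\frac13$.

*Step 3: Summation.* Substituting (11) and (12) into (10) yields

$$
\mathbb E_t\Phi^{(t+1)}+\frac\gamma3\|h\|^2\le\Phi^{(t)}
+\gamma\Big(\eta L\sigma^2\sum_kp_k^2+(\tau-1)\eta^2L^2\sigma^2+\tfrac23\tau(\tau-1)\eta^2L^2\kappa^2\Big),
$$

where $h=\nabla\Phi(w^{(t)};\mathcal A^{(t)})$. Take full expectations, which are finite by Assumption 2 and induction on $t$. Sum over $t<T$, use $\Phi^{(T)}\ge\Phi_{\inf}$, and multiply by $3/(\gamma T)$. This gives (9). ∎
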